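\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}

\title{Same Count, Shorter Proof:\\ The Geometry of Shared Mechanisms from Centered Logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetry that ties a classifier's logits reduces the number of ways its predictions can move. L\v{z}i\v{c}a\v{r} showed that the Hessian of the KL loss then has rank equal to the number of input-output orbits minus the number of input orbits, and that the local learning coefficient is half of this rank. His proof combines a Fisher pullback lemma, exactness of finite-group invariants, and the pole of a zeta integral. We derive the whole theorem from one classical normalization: subtract from each logit perturbation its mean under the target. The subtracted means account for the input orbits. On what remains, the loss is half a squared Euclidean norm up to cubic terms, so its Hessian is the identity and its learning coefficient is read from a radial integral. The proof uses no averaging over the group, no Fisher matrix, and no theorem of singular learning theory.
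\end{abstract}

\section{Introduction}

Imagine adjusting a table of logits whose entries are tied together by a symmetry. There is one dial for each class of tied entries. Some settings of the dials only raise or lower whole rows, and softmax ignores them. How many directions are left, and does the loss curve in all of them?

The main theorem of \citet[Theorem~5.2]{lzicar2026} answers both questions. Its proof treats logits as classes modulo row offsets, and handles this quotient twice. Averaging over the group shows that a fixed class has a fixed representative. A separate calculation shows that the softmax covariance matrix, which is singular on raw logits, is positive definite on classes. One choice of representative makes both arguments unnecessary.

\paragraph{A running example.}
For addition modulo $p$, let the target give the answer $y$ to the question $(a,b)$ probability $\pi(y-a-b)>0$. A shared perturbation adds $h(y-a-b)$ to the logits. Shift $h$ so that $\sum_j\pi(j)h(j)=0$. This is one equation in $p$ unknowns, and on its solutions the loss is
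\[
  \log\sum_j\pi(j)e^{h(j)}=\frac12\sum_j\pi(j)h(j)^2+O(\|h\|^3).
\]
The rank $p-1$ is visible at once. The general proof is this calculation, with one equation for each input orbit.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{One splitting for the count and the curvature.} Writing a perturbation as its conditional mean plus a centered part gives the orbit formula and turns the quadratic term of the loss into a sum of squares.
\item \textbf{A short proof at full strength.} Theorem~\ref{thm:main} has the original hypotheses and all the original conclusions. Its complete proof consists of Lemma~\ref{lem:centered} and three paragraphs in Section~\ref{sec:group}, and invokes only linear algebra and calculus.
\end{itemize}

\paragraph{Why center at the target?}
Setting a reference logit to zero removes the offset, but a symmetry may move the reference label. Setting each row sum to zero respects the symmetry, but in general leaves a covariance as the quadratic term. Centering at the target respects the symmetry and leaves a plain second moment. This normalization comes from the exponential chart of \citet{pistoneSempi1995}; Section~\ref{sec:related} credits the other ingredients.

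\section{Finite-output charts and their complexity}
\label{sec:setup}

We use the setting of \citet{lzicar2026}. Inputs range over a finite set $\cX$ with weights $\mu(x)>0$, and labels range over $\cY=\{1,\ldots,k\}$. The target assigns to each input a probability vector $q_x$ with entries $q(x,y)>0$. Put
\[
  V=\R^{\cX\times\cY},\qquad
  B=\{v\in V: v(x,y)\text{ depends only on }x\},\qquad
  \cL=V/B,
\]
and identify $B$ with $\R^{\cX}$. Write $[v]\in\cL$ for the class of $v$. The base point is $z^*=[\log q]$, and the loss is the smooth function
\[
  K(z)=\sum_{x\in\cX}\mu(x)\,\KL\big(q_x\,\|\,\softmax(z_x)\big),\qquad z\in\cL.
\]

\begin{definition}[Affine charts]
\label{def:chart}
A subspace $S\subseteq\cL$ defines the \emph{affine chart} $z^*+S$, with loss $f(u)=K(z^*+u)$ for $u\in S$. Its \emph{active rank} is the rank of $\nabla^2f(0)$, and its \emph{quadratic active contribution} is $\frac12\dim S$. Given a positive smooth prior density $\varphi$, its \emph{local learning coefficient} (LLC) is the integrability threshold
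\[
  \lambda=\sup\Big\{s\ge0:\ \int_U f^{-s}\varphi\dd u<\infty
  \text{ for some neighborhood $U$ of $0$ in $S$}\Big\},
\]
with $\lambda=0$ when $S=0$.
\end{definition}

These quantities do not depend on the choice of linear coordinates on $S$. The description of the LLC is the one used in \citet[Appendix~D]{lzicar2026}. For readers who define it by volume scaling or by a zeta pole, Appendix~\ref{app:llc} checks those forms directly.

\section{Measuring the loss: centered logits}
\label{sec:centered}

Define the conditional mean $E:V\to B$ and a Euclidean norm on $V$ by
\[
  (Ev)(x)=\sum_yq(x,y)\,v(x,y),
  \qquad
  \|v\|^2=\sum_{x,y}\mu(x)\,q(x,y)\,v(x,y)^2 .
\]
Let $C=\ker E$ be the space of \emph{centered} perturbations. Since $E$ is the identity on $B$,
\begin{equation}
  V=B\oplus C.
  \label{eq:split}
\end{equation}

\begin{lemma}[Classical cumulant expansion]
\label{lem:centered}
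For $v\in C$ tending to zero,
\[
  K(z^*+[v])=\tfrac12\|v\|^2+O(\|v\|^3).
\]
\end{lemma}

\paragraph{How to read the lemma.}
The leading term is a sum of squares with positive weights. Every subspace of $C$ therefore inherits a nondegenerate minimum, and only its dimension remains to be found.

\begin{proof}
The logits $\log q+v$ give the probabilities $qe^v/E(e^v)$. As a function of the input, the KL divergence is thus $\log E(e^v)-Ev$. Since $Ev=0$, it equals
\[
  \log\Big(1+\tfrac12E(v^2)+O(\|v\|^3)\Big)=\tfrac12E(v^2)+O(\|v\|^3).
\]
Sum over the inputs with weights $\mu(x)$.
\end{proof}

\section{Shared charts from a stable splitting}
\label{sec:group}

Let a finite group $G$ act on $\cX$ and on $\cX\times\cY$, so that each $g$ maps the row $\{x\}\times\cY$ onto the row $\{gx\}\times\cY$. The induced relabeling may depend on $x$. The target is \emph{$G$-equivariant} if $q\circ g=q$ for all $g$; the weights $\mu$ need not be invariant. The group acts on $V$ by permuting entries. It preserves $B$, so it also acts on $\cL$. A superscript $G$ denotes the fixed subspace, and $\#(T/G)$ counts the orbits in a set $T$.

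\begin{definition}[The two charts]
The \emph{$G$-shared chart} is $z^*+\cL^G$, and the \emph{lookup chart} is $z^*+\cL$.
\end{definition}

\begin{theorem}[Orbit-count formula; \citealp{lzicar2026}]
\label{thm:main}
Let $q$ be $G$-equivariant with full support. The active ranks of the $G$-shared and lookup charts are
\[
  r_G=\dim\cL^G=\#\big((\cX\times\cY)/G\big)-\#(\cX/G),
  \qquad
  r_{\rm lookup}=|\cX|(k-1).
\]
For each chart, the quadratic active contribution and the LLC both equal half the active rank.
\end{theorem}

\begin{proof}
\emph{Dimension.} Each $g$ maps rows onto rows and preserves $q$, so it takes centered perturbations to centered perturbations. Both summands in \eqref{eq:split} are therefore $G$-stable. Hence $v\mapsto[v]$ identifies $C^G$ with $\cL^G$, and $V^G=B^G\oplus C^G$. An invariant function is a choice of one number per orbit, so
\[
  r:=\dim\cL^G=\dim V^G-\dim B^G=\#\big((\cX\times\cY)/G\big)-\#(\cX/G).
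\]

\emph{Rank.} By Lemma~\ref{lem:centered}, the loss on $C^G$ is $f(v)=\frac12\|v\|^2+O(\|v\|^3)$. In orthonormal coordinates its Hessian at zero is the $r\times r$ identity. The active rank is $r$, and the quadratic active contribution is $r/2$.

\emph{Learning coefficient.} The case $r=0$ holds by definition. Otherwise, on a small ball of radius $\delta$, both $\varphi$ and $f(v)/\|v\|^2$ (for $v\ne0$) lie between positive constants. In polar coordinates, $\int f^{-s}\varphi$ over this ball is finite exactly when $\int_0^\delta\rho^{\,r-1-2s}\dd\rho$ is, that is, when $s<r/2$. So $\lambda=r/2$.

The lookup chart is the case of the trivial group.
\end{proof}

\section{Modular addition: one kernel, one constraint}
\label{sec:modular}

Take $\cX=\mathbb Z_p^2$ with uniform $\mu$, take $\cY=\mathbb Z_p$, and let $q((a,b),y)=\pi(y-a-b)$ for a positive probability vector $\pi$. The softened target of \citet{lzicar2026} is the case $\pi(j)\propto\exp(\beta\,\mathbf 1[j=0])$. Let $(m,n)\in\mathbb Z_p^2$ send $(a,b,y)$ to $(a+m,b+n,y+m+n)$. Two triples lie in the same orbit exactly when they have the same residue $y-a-b$, so
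\[
  C^G=\Big\{(a,b,y)\mapsto h(y-a-b):\ \sum_j\pi(j)h(j)=0\Big\}.
\]
This is the space of the running example, of dimension $p-1$. Lookup has a separate centered row for each of the $p^2$ inputs. The two LLCs are $(p-1)/2$ and $p^2(p-1)/2$, as in Corollary~6.1 of that paper.

\section{What does the shorter proof remove?}
\label{sec:comparison}

The complete original argument occupies Lemma~3.1 and Appendices~A and~C of \citet{lzicar2026}. Both proofs count invariant functions by orbits. Table~\ref{tab:comparison} lists the remaining steps.

\begin{table}[htbp]
\centering
\small
\caption{Steps in the two proofs, apart from the common orbit count.}
\label{tab:comparison}
\vspace{0.4em}
\begin{tabular}{p{0.21\linewidth}p{0.38\linewidth}p{0.31\linewidth}}
\toprule
Task & Original proof & Centered proof \\
\midrule
Lift fixed classes & Reynolds operator and exactness of the invariants functor & Take the centered representative \\
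\addlinespace
Find the Hessian & Gradient and Hessian of log-sum-exp, then the second-order chain rule & Scalar expansions of $\exp$ and $\log$ \\
\addlinespace
Find its rank & Variance identity, definiteness on the quotient, kernel of the pullback & It is the identity matrix \\
\addlinespace
Find the LLC & Quoted zeta pole of a nondegenerate quadratic form & Convergence of $\int_0^\delta\rho^{\,r-1-2s}\dd\rho$ \\
\bottomrule
\end{tabular}
\end{table}

The first three savings have a common cause. Group averaging is a general way to produce a stable complement to a subrepresentation, but here the target already supplies one, namely $C$. The quadratic term of the loss at an input is in general $\frac12\big(E(v^2)-(Ev)^2\big)$, and the same complement is exactly where the negative term vanishes.

\section{Related work}
\label{sec:related}

\paragraph{Implementation charts.}
The setting, Theorem~\ref{thm:main}, and the modular example are due to \citet{lzicar2026}, whose proof is the only earlier one of the full statement known to us. The subtraction $\dim V^G-\dim B^G$ is taken from it. Target-centered representatives also occur in Appendix~G of that paper, where they bound the conditioning of one Fisher block. They play no part in its proof of the orbit theorem.

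\paragraph{Exponential charts.}
Parameterizing positive distributions by random variables centered at a reference distribution goes back to \citet{pistoneSempi1995}. For a single input, the splitting \eqref{eq:split} appears in \citet[Definition~1]{pistone2019}, and the identification of the KL divergence with the cumulant function appears in \citet{pistone2025}. Lemma~\ref{lem:centered} is therefore classical. Our contribution is to use this chart for the group-theoretic and analytic parts of the theorem together.

\paragraph{Equivariance and orbit counting.}
Tying parameters along orbits is a standard construction of equivariant layers \citep{wood1996,ravanbakhsh2017}. Related parameter counts arise for equivariant Markov matrices in phylogenetics. For example, \citet{casanellas2026} express the dimensions of network models through the dimensions of spaces of one-way and two-way invariant tensors.

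\paragraph{Learning coefficients.}
That a regular model has learning coefficient equal to half its dimension is a basic fact of singular learning theory \citep{watanabe2009,lau2023}. Our radial integral is its usual elementary verification. The comparison of a loss with a simpler function of the same size is also used in \citet[Appendix~D]{lzicar2026}, for higher-order normal forms.

\section{Limitations}
\label{sec:limitations}

This note simplifies the proof of a known theorem using classical ingredients. The LLC calculation relies on the chart being an affine subspace of $\cL$. A nonlinear chart whose derivative has a kernel can have higher-order directions, and its loss need not be comparable to a squared norm in its own parameters. The approximate-sharing bounds and experiments of \citet{lzicar2026} are outside our scope.

\section{Conclusion}

Centering at the target removes one degree of freedom per input orbit and makes the quadratic term of the loss a sum of squares. The dimension, Hessian rank, and learning coefficient of an exactly shared chart all follow from this one normalization.

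\appendix

\section{Other conventions for the learning coefficient}
\label{app:llc}

The proof of Theorem~\ref{thm:main} does not use this appendix. We check that two other common definitions of the LLC give the same value. Let $r\ge1$, and choose a ball $U\subset C^G$ about zero on which $\frac14\|v\|^2\le f(v)\le1$.

\paragraph{Volume scaling.}
For small $\epsilon$, the set $\{v\in U:f(v)<\epsilon\}$ lies in the ball $\|v\|\le2\sqrt\epsilon$. On that ball, Lemma~\ref{lem:centered} gives $f=\frac12\|v\|^2+O(\epsilon^{3/2})$, and $\varphi=\varphi(0)+O(\sqrt\epsilon)$. The set thus lies between two balls of radii $\sqrt{2\epsilon}\,(1+O(\sqrt\epsilon))$, and its prior mass is
\[
  \Phi(\epsilon)=c\,\epsilon^{r/2}+O\big(\epsilon^{(r+1)/2}\big),\qquad c>0.
\]
For constant $\varphi$, this says that the LLC of \citet[Definition~1]{lau2023} is $r/2$, with multiplicity one.

\paragraph{Zeta pole.}
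For $0<s<r/2$, integrate the identity $f^{-s}=1+s\int_f^1\epsilon^{-s-1}\dd\epsilon$ against $\varphi$. Tonelli's theorem gives
\[
  \int_Uf^{-s}\varphi\dd v
  =\int_U\varphi\dd v+s\int_0^1\epsilon^{-s-1}\Phi(\epsilon)\dd\epsilon
  =\frac{cs}{r/2-s}+H(s).
\]
By the error bound on $\Phi$, the function $H$ extends holomorphically to $\operatorname{Re}s<(r+1)/2$. The leading pole of $\zeta(t)=\int_Uf^t\varphi\dd v$ is therefore simple and lies at $t=-r/2$.

\end{document}
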